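# The Cost of a Fixed Test Order for And-Or Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

*A linear strategy evaluates a probabilistic and-or tree by going through its tests in one fixed order and skipping those that have become irrelevant. Greiner, Hayward, Jankowska and Molloy showed that, with $n$ independent unit-cost tests, the best linear strategy can cost $n^{1/3-o(1)}$ times as much in expectation as an optimal strategy. We ask how large this ratio can be.*

*For unit-cost trees of any fixed depth $d$, we prove that the worst ratio is*
$$\Theta\big((n/\log n)^{1-1/\lceil d/2\rceil}\big).$$
*With unit costs and no bound on the depth, it lies between $\Omega(n/\log^5 n)$ and $O(n/\log n)$. In particular, some trees can be evaluated with $O(\log^2 n)$ expected tests, although every linear strategy needs $\Omega(n/\log^3 n)$.*

*Large ratios persist when every test is a unit-cost fair coin. At fixed depth $d\ge2$ the worst ratio is then $n^{1-1/\lfloor d/2\rfloor}$ up to polylogarithmic factors. With arbitrary costs and probabilities it is $\Theta(n)$ already at depth three.*

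**Keywords:** and-or tree, satisficing search, linear strategy, adaptivity gap

## 1 Introduction

A buyer wants to know whether any of her many suppliers can deliver a certain part. A supplier can do so if it has the part, on its shelf or in one of its depots, and also passes $k$ routine checks:

$$\texttt{Deliver}\iff(\texttt{Shelf}\lor\texttt{Depot}_1\lor\dots\lor\texttt{Depot}_{k-1})\land\texttt{Check}_1\land\dots\land\texttt{Check}_k .$$

Every inquiry has unit cost. A shelf holds the part with probability $1/k$, a depot almost never does, and a check almost never fails. The buyer therefore asks about shelves until she finds the part, and then runs the checks on that one supplier. She expects to make about $2k$ inquiries.

Now suppose that she must hand the job to a clerk. He works down a fixed list and omits an inquiry only when it can no longer matter. An empty shelf does not rule out its supplier, since the part might be in a depot. If the depots precede the checks on the list, the clerk searches them all. Otherwise he runs the checks on a supplier who almost surely lacks the part. Either way he spends about $k$ on each supplier, and about $k^2$ in total.

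The clerk is following a *linear strategy*. Such strategies are short to write down and easy to execute, and the standard depth-first algorithm DFA [Nat86] produces one. This paper measures how much is lost by using them.

### 1.1 Overview

After the definitions in §2, we nest the buyer's problem inside itself in §3. Every two extra levels multiply the clerk's cost by about $k$, while at fixed depth the buyer's cost stays $O(k)$. At logarithmic depth the two costs are separated exponentially in a power of the buyer's cost.

In §4 we prove that, for unit costs and each fixed depth, these trees are the worst possible up to a constant factor. The main tool is a Simulation Theorem. It compares fixed lists with arbitrary strategies on the one-sided task of showing that a tree is true.

In §5 we treat fair coins and arbitrary costs. Tests are independent throughout. Short arguments appear in the text, and the theorems are proved in the appendix.

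### 1.2 Related Work

Table 1 places the results beside earlier ones. See [Ünl04] for a survey of sequential testing.

**Table 1: Worst ratio of the best linear strategy to an optimal strategy, with $n$ tests**

| Tests | Depth | Ratio | Source |
|---|---|---|---|
| arbitrary | $\le2$ | $1$ | [BÜ00, GHJM06] |
| identical | $3$ | $1$ | [BÜ00, GHJM06] |
| unit cost | $4$ | at least $n^{1/3-o(1)}$ | [GHJM06] |
| unit cost | fixed $d$ | $\Theta((n/\log n)^{1-1/\lceil d/2\rceil})$ | **Theorem 11** |
| unit cost | any | $\Omega(n/\log^5n)$ and $O(n/\log n)$ | **Corollary 8** |
| unit-cost fair coins | fixed $d\ge2$ | $n^{1-1/\lfloor d/2\rfloor}$, up to polylog factors | **Theorem 13** |
| unit-cost fair coins | any | $\Omega(n/\log^6 n)$ | **Theorem 13** |
| arbitrary | $\ge3$ | $\Theta(n)$ | **Theorem 14** |

The closest work is Theorem 18 of Greiner, Hayward, Jankowska and Molloy [GHJM06]. We know of no later improvement of its exponent $1/3$. The basic gadget is theirs: a cheap, unlikely test is or-ed with an expensive alternative and then and-ed with a block of nearly certain tests. Their alternative is true, so it must be much larger than the block. Ours is almost surely false, so it need only be as large as the block.

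Hellerstein, Kletenik, Liu and Witter [HKLW22] study *non-adaptive* strategies, which skip nothing until the whole tree is decided. For this weaker class they prove a ratio of $\Omega(\epsilon^3n^{1-2\epsilon/\ln2})$, with unit costs and success probabilities $(1+\epsilon)/2$. Their tree encodes a branching process, and we borrow that idea for our nesting. Their cheap strategy is depth-first, however, so their example does not separate linear strategies from optimal ones. Since skipping only helps, our lower bounds also hold in their model. Theorem 13 thus gives a bound of the kind they conjectured for the uniform distribution.

Our upper bound adapts two familiar devices. One is to attach a price to giving up, as in Whittle's treatment of bandits [Whi80]. The other is a product potential, as in direct product theorems for decision trees [Dru12].

We use one earlier theorem without proof: *for trees of depth at most two, with arbitrary positive costs, some optimal strategy is linear* [GHJM06, Theorem 11 and Observation 17].

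## 2 Definitions

The internal nodes of an *and-or tree* $T$ are labeled "and" or "or". Its leaves are distinct independent tests, each with a positive cost and a success probability in $(0,1)$. We write $|T|$ for the number of tests, and $\Pr(+T)$ and $\Pr(-T)$ for the probabilities that $T$ is true and false. A set of outcomes *proves* a node if it forces that node to be true, and *refutes* the node if it forces it to be false. In either case it *decides* the node.

We freely write $U_1\lor\dots\lor U_m$ and $U_1\land\dots\land U_m$ for any $m\ge1$ trees on disjoint tests. Merging a node into a parent with the same label, or suppressing a node with one child, does not affect the strategies below. The *depth* is the largest number of internal nodes on a root-to-leaf path after these simplifications. The simplified tree has fewer than $2|T|$ nodes, so our asymptotic bounds also hold if one counts nodes, as [GHJM06] does.

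A *strategy* is a decision tree that performs tests until $T$ is decided. The least expected cost of a strategy is $\mathrm{OPT}(T)$.

**Definition 1** *A **list** is a finite sequence of tests, possibly with omissions and repetitions. To run it, take its entries in order. Perform each one unless that test, or one of its ancestors, is decided by the tests already performed. A **linear strategy** is a list containing every test. The least expected cost of a linear strategy is $\mathrm{LIN}(T)$.* □

Repeated entries are always skipped, so these are exactly the linear strategies of [GHJM06].

**Definition 2** *$\Gamma_d(n)$ is the supremum of $\mathrm{LIN}(T)/\mathrm{OPT}(T)$ over unit-cost trees with at most $n$ tests and depth at most $d$, where $d=\infty$ is allowed. $\Gamma^{\rm fair}_d(n)$ is the same supremum when, in addition, all success probabilities are $1/2$.* □

### 2.1 Other Notation

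A *partial strategy* $\xi$ may stop before deciding the tree; a list is an example. We write $c(\xi)$ for its expected cost and $s(\xi)$ for the probability that it proves the tree. For a list $\sigma$, the list $\sigma|U$ consists of the entries that lie in $U$, and is run on $U$ alone. We say that some entries prove a node if their outcomes do, whether or not they were performed. We write $\log$ for $\log_2$.

**Observation 3** *Let $\sigma$ be a list for $T$.*

1. *An entry is performed if and only if the earlier entries decide neither it nor any of its ancestors. The run proves (refutes) $T$ if and only if the entries of $\sigma$ do.*
2. *Inserting entries never causes a skipped entry to be performed.*
3. *If $T=\bigvee_iU_i$, an entry in $U_i$ is performed if and only if $\sigma|U_i$ performs it and the earlier entries prove no other $U_j$. Also $1-s(\sigma)=\prod_i(1-s(\sigma|U_i))$. If $T=\bigwedge_iU_i$, the first statement holds with "refute" for "prove", and $s(\sigma)=\prod_is(\sigma|U_i)$.*

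**Proof:** At any point of the run, let $P$ be the outcomes of the performed entries and $Q$ those of all entries so far. We claim that a node with no proper ancestor decided by $P$ has the same status under $P$ as under $Q$. This is clear if $P$ decides the node. If the node is an undecided test, it has not yet been listed, since it would not have been skipped. If it is an undecided internal node, apply the claim inductively to its children. The claim gives (1). Parts (2) and (3) follow from (1) and independence. □

**Observation 4** *If $T=\bigvee_iU_i$, then $\mathrm{OPT}(T)\ge\sum_i\mathrm{OPT}(U_i)\prod_{j\ne i}\Pr(-U_j)$.*

**Proof:** Fix any outcomes outside $U_i$ that make all other $U_j$ false. A strategy for $T$ must then decide $U_i$, so it spends at least $\mathrm{OPT}(U_i)$ there in expectation. Average over the fixed outcomes and sum over $i$. □

## 3 Hard Trees for Linear Strategies

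A list may interleave the tests of different subtrees in any way. The following quantity lets us treat all interleavings at once.

**Definition 5** *The **price** $\rho(T)$ is the minimum of $c(\sigma)/s(\sigma)$ over lists with $s(\sigma)>0$. We write $z(T)$ for the least total cost of a set of tests whose failure refutes $T$.* □

Clearly $\mathrm{LIN}(T)\ge\rho(T)\Pr(+T)$.

**Observation 6** *For arbitrary costs:*

1. *the price of a conjunction of tests is at least their total cost;*
2. *$\rho(\bigvee_iU_i)\ge\min_i\rho(U_i)$;*
3. *$\rho(G\land H)\ge\min\{z(G),\rho(H)\}/\Pr(+G)$.*

**Proof:** (1) A run that proves the conjunction performs all of its tests.

(2) Fix a list $\sigma$. Let $\tau_i$ consist of its entries in $U_i$ that come before any other $U_j$ is proved. This random list depends only on outcomes outside $U_i$. By Observation 3(3), the tests performed in $U_i$ are exactly those that $\tau_i$ performs. Conditioning on the outside outcomes shows that their expected cost is at least $\rho(U_i)\Pr(\tau_i\text{ proves }U_i)$. Whenever $\sigma$ proves the disjunction, the first $U_i$ to be proved is proved by $\tau_i$. Now sum over $i$.

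(3) Fix $\sigma$ and put $s_H=s(\sigma|H)$, so that $s(\sigma)\le\Pr(+G)\,s_H$. Condition on all outcomes in $G$.

If $\sigma|G$ does not refute $G$, then $\sigma|H$ runs as it would alone, at expected cost at least $\rho(H)s_H$.

Suppose instead that $\sigma|G$ refutes $G$. With probability $s_H$ the list $\sigma|H$ proves $H$. In that event $H$ is never refuted, so $\sigma|G$ runs as it would alone and costs at least $z(G)$.

In both cases the conditional expected cost is at least $\min\{z(G),\rho(H)\}\,s_H$. □

By part (3), an unlikely guard $G$ that is costly to refute multiplies the price by $1/\Pr(+G)$. A general strategy can avoid this factor by abandoning $G\land H$ without refuting it.

We now build a tree that applies part (3) $h$ times. Let $h\ge1$ be an integer, let $k\ge2$ be a power of two, and put
$$b=h^2k,\qquad t=6h\log k,\qquad N=(h+1)^2\,t\,b\,k^h,\qquad \varepsilon=2^{-\lceil2\log N\rceil}.$$
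There are three kinds of unit-cost test. A *signal* succeeds with probability $1/k$, a *pad* with probability $\varepsilon$, and a *check* with probability $1-\varepsilon$. Using fresh tests in every copy, define the following for $1\le j\le h$.

- $H_0$ is the conjunction of $b$ checks.
- $G_j$ is the disjunction of one signal and $bk^{j-1}-1$ pads.
- $H_j$ is the disjunction of $k$ copies of $G_j\land H_{j-1}$.
- $T_{h,k}$ is the disjunction of $(h+1)t$ copies of $H_h$.

The case $h=1$ is the buyer's problem.

**Theorem 7** *The unit-cost tree $T_{h,k}$ has depth $2h+1$ and $N=6h^3(h+1)^2k^{h+1}\log k$ tests. It satisfies*
$$\mathrm{OPT}(T_{h,k})\le5h^2k,\qquad \mathrm{LIN}(T_{h,k})\ge h^2k^{h+1}/6 .$$
□

**Corollary 8** *There are arbitrarily large unit-cost trees with $n$ tests, $\mathrm{OPT}=O(\log^2n)$ and $\mathrm{LIN}=\Omega(n/\log^3n)$. Moreover $\Gamma_\infty(n)=\Omega(n/\log^5n)$, and $\Gamma_\infty(n)\le n/\log n$ for $n\ge4$.*

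**Proof:** Take $k=2$. Then $N=\Theta(h^52^h)$, and consecutive values of $N$ differ by a bounded factor. This gives the lower bounds.

For the upper bound, list the tests of an optimal strategy tree level by level, followed by all other tests. If the strategy stops after $u$ tests, the first $2^u-1$ entries decide $T$. The list then pays at most $\min\{n,2^u\}\le u\,n/\log n$. Take expectations. □

## 4 Good Linear Strategies for Shallow Trees

In this section all tests have unit cost.

### 4.1 The Simulation Theorem

Suppose that a proof of $T$ earns one unit, each test is charged $1/\lambda$, and we may stop at any time.

**Definition 9** *For $\lambda>0$ let*
$$W_T(\lambda)=\max_\xi\Big(s(\xi)-\frac{c(\xi)}\lambda\Big),\qquad V_T(\lambda)=\max_\sigma\Big(s(\sigma)-\frac{c(\sigma)}\lambda\Big),$$
*where $\xi$ ranges over partial strategies and $\sigma$ over lists. For $K,a\ge1$, the tree $T$ is **$(K,a)$-linearizable** if $V_T(K\lambda^a)\ge W_T(\lambda)$ for all $\lambda\ge1$.* □

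Both functions are nondecreasing and take values in $[0,1]$. Both vanish for $\lambda\le1$, because a proof needs at least one test. Linearizability is preserved when $K$ or $a$ is increased.

**Theorem 10 (The Simulation Theorem)** *For every integer $f\ge1$ there is a constant $K_f$ with the following property. Every unit-cost tree of depth at most $2f-1$, and every or-rooted unit-cost tree of depth at most $2f$, is $(K_f,f)$-linearizable.* □

The proof shows that an and-level raises the exponent by at most one, whereas an or-level changes only the constant. This is why depths $2f-1$ and $2f$ behave alike.

### 4.2 The Worst Ratio at Each Depth

**Theorem 11** *For every fixed $d\ge1$,*
$$\Gamma_d(n)=\Theta\big((n/\log n)^{1-1/\lceil d/2\rceil}\big),$$
*with constants depending only on $d$.* □

Thus the worst unit-cost ratio is $\Theta(\sqrt{n/\log n})$ at depths three and four, $\Theta((n/\log n)^{2/3})$ at depths five and six, and so on.

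The logarithm has a simple source in $T_{h,k}$. The cheap strategy must fail with only polynomially small probability. The tree therefore contains about $\log n$ times more candidates than a list normally examines. The theorem shows that no construction of fixed depth avoids this loss.

## 5 Other Classes of Tests

### 5.1 Fair Coins

When all tests are identical, DFA is optimal at depth three [BÜ00, GHJM06] and on balanced trees [Tar83]. An example in [GHJM06] shows that it can be suboptimal at depth four. To measure the loss, call a conjunction or disjunction of one or more unit-cost fair coins a *block*.

**Observation 12** *Let $T^*$ arise from a unit-cost tree $T$ by replacing each test with a block of the same success probability. Then*
$$\mathrm{OPT}(T)\le\mathrm{OPT}(T^*)\le2\,\mathrm{OPT}(T),\qquad \mathrm{LIN}(T)\le\mathrm{LIN}(T^*)\le2\,\mathrm{LIN}(T).$$

**Proof:** For the upper bounds, replace each test in a strategy for $T$ by a run through its block. Such a run has expected cost below 2, and the decision to start it is independent of the block. Linear strategies remain linear.

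For the lower bound on $\mathrm{OPT}(T^*)$, simulate a strategy for $T^*$. When it first enters the block of a test $x$, perform $x$ and draw the block's coins privately from their distribution conditioned on that value. This randomized strategy decides $T$ at no greater expected cost. Some fixing of its private choices does at least as well.

Finally, given a linear strategy for $T^*$, order the tests of $T$ by the first entries of their blocks. Give each test the value of its block. All entries before the first coin of $x$ lie in earlier blocks. If they decide an ancestor of $x$, then so do the values of those blocks. Hence, by Observation 3(1), whenever $x$ is performed in $T$, its first coin is performed in $T^*$. □

**Theorem 13** *Fix $d\ge2$ and let $\beta=1-1/\lfloor d/2\rfloor$. Then $\Gamma^{\rm fair}_d(n)$ is $\Omega((n/\log^2n)^\beta)$ and $O((n/\log n)^\beta)$. Also $\Gamma^{\rm fair}_\infty(n)=\Omega(n/\log^6n)$.* □

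So on fair coins DFA is optimal at depth three, while at depth four every linear strategy, including that of DFA, can lose a factor $\Omega(\sqrt n/\log n)$.

### 5.2 Arbitrary Costs

With arbitrary costs, one expensive test can replace a whole group of pads or checks. The hierarchy of Theorem 11 then collapses.

**Theorem 14** *Let $n\ge4$ and $3\le d\le\infty$. Over trees with arbitrary costs, at most $n$ tests and depth at most $d$, the supremum of $\mathrm{LIN}/\mathrm{OPT}$ lies between $n/12$ and $n$.* □

The upper bound is the known guarantee for testing in order of cost [KKM05].

## 6 Conclusions

**Future Work:** Two logarithmic factors remain undetermined. For unit costs and unbounded depth, our bounds differ by $O(\log^4n)$. For fair coins and fixed depth, they differ by $O(\log^\beta n)$ with $\beta<1$. In addition, the upper bound of Theorem 11 is an existence statement. We have not studied the time needed to construct its lists.

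**Contributions:** For independent unit-cost tests, we determined the worst loss from a fixed test order at every fixed depth, up to a constant factor. The exponent $1/3$ of [GHJM06] becomes $1/2$ at the depth of their example, and no larger exponent is possible there. The exponent tends to 1 as the depth grows. Fair coins produce the same exponents one level later, and arbitrary costs give a linear loss at depth three.

## A Proofs

**Theorem 7** *$T_{h,k}$ has depth $2h+1$ and $N$ tests, with $\mathrm{OPT}\le5h^2k$ and $\mathrm{LIN}\ge h^2k^{h+1}/6$.*

**Proof of Theorem 7:** Write $T=T_{h,k}$. The tree $H_1$ has depth three, and each later step adds two levels. The root of $T$ merges with the roots of the copies of $H_h$, so $T$ has depth $2h+1$. From $|H_j|=k(bk^{j-1}+|H_{j-1}|)$ we get $|H_j|=(j+1)bk^j$, and so $|T|=N$.

*Open copies.* In $G_j\land H_{j-1}$, say that the signal of $G_j$ *guards* everything in $H_{j-1}$. A copy of $H_0$ inside $H_j$ is *open* if the $j$ signals guarding it there all succeed. Let $\theta_j$ be the probability that $H_j$ contains an open copy. Then $\theta_0=1$ and
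$$\theta_j=1-(1-\theta_{j-1}/k)^k\ \ge\ 1-e^{-\theta_{j-1}}\ \ge\ \frac{\theta_{j-1}}{1+\theta_{j-1}} .$$
Hence $\theta_j\ge1/(j+1)$, and $T$ has no open copy with probability at most $e^{-t}$. Some check fails with probability at most $N\varepsilon\le1/N$. An open copy whose checks all succeed proves $T$. Since $t\ge6$ and $N\ge96$, we have $\Pr(+T)\ge1/2$.

*A cheap strategy.* To *explore* $H_j$, perform its $k$ top signals, and explore the copy of $H_{j-1}$ guarded by each successful one. Exploring $H_0$ does nothing. The expected cost satisfies $E_j=k+E_{j-1}$, so $E_h=hk$.

Explore the copies of $H_h$ in turn until one contains an open copy of $H_0$. Whether a copy is reached is independent of its own outcomes, so the expected cost is at most $hk/\theta_h\le hk(h+1)\le2b$. Then perform the $b$ checks of one open copy. If there is no open copy, or a check fails, perform further tests until $T$ is decided.

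We have $te^{-t}\le2^{-t/2}=k^{-3h}$ and $(h+1)^2\le k^{2h}$, and hence $Ne^{-t}\le b$. Therefore
$$\mathrm{OPT}(T)\le2b+b+N(e^{-t}+1/N)\le4b+1\le5b .$$

*Linear strategies.* We have $z(G_j)=bk^{j-1}$ and $\Pr(+G_j)\le1/k+1/N\le(1+1/h)/k$. Observation 6 gives $\rho(H_0)\ge b$ and then, by induction,
$$\rho(H_j)\ge bk^j(1+1/h)^{-j}.$$
So $\rho(T)\ge bk^h/e$, and $\mathrm{LIN}(T)\ge\rho(T)\Pr(+T)\ge bk^h/6$. □

&nbsp;

**Theorem 10** *For each integer $f\ge1$ there is a $K_f$ such that unit-cost trees of depth at most $2f-1$, and or-rooted ones of depth at most $2f$, are $(K_f,f)$-linearizable.*

The proof uses four lemmas. In Lemmas 15–20 all costs are unit and $m\ge1$.

**Lemma 15** *If $T=\bigwedge_{i=1}^mU_i$, then $W_T(\lambda)\le\prod_iW_{U_i}(\lambda)$. If $T=\bigvee_{i=1}^mU_i$, then $1-W_T(\lambda)\ge\prod_i(1-W_{U_i}(\lambda))$.*

**Proof:** Follow a partial strategy $\xi$ for $T$. At each moment, let $w_i$ be the maximum, over ways of continuing inside $U_i$, of the conditional probability that $U_i$ ends up proved minus $1/\lambda$ times the expected further cost. Then $w_i\in[0,1]$. Initially $w_i=W_{U_i}(\lambda)$, and $w_i=1$ once $U_i$ is proved.

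Performing a test in $U_i$ leaves every other $w_j$ unchanged. It raises $w_i$ by at most $1/\lambda$ in expectation, because performing that test and then continuing optimally was one of the options.

Put $\Phi=\prod_iw_i$ in the first case and $\Phi=1-\prod_i(1-w_i)$ in the second. This function is affine in each $w_i$ with slope in $[0,1]$, so each test raises it by at most $1/\lambda$ in expectation. Also $\Phi\ge0$ always, and $\Phi=1$ when $T$ is proved. Thus
$$s(\xi)\le\mathbb E\,\Phi_{\rm final}\le\Phi_{\rm initial}+c(\xi)/\lambda .$$
□

**Lemma 16** *Let $T=\bigwedge_{i=1}^mU_i$, where each $U_i$ is $(K,a)$-linearizable.*

1. *If $\lambda\ge1$ and $W_T(\lambda)\ge\eta>0$, then $V_T(K\lambda^a/\eta)\ge W_T(\lambda)$.*
2. *$T$ is $(2^{a+1}K,\,a+1)$-linearizable.*

**Proof:** (1) Let $\Lambda=K\lambda^a$ and $w_i=W_{U_i}(\lambda)\le1$. Choose lists $\sigma_i$ for $U_i$ with $s(\sigma_i)\ge w_i+c(\sigma_i)/\Lambda$. Their concatenation $\sigma$ has $c(\sigma)\le\sum_ic(\sigma_i)$. By Lemma 15,
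$$s(\sigma)=\prod_is(\sigma_i)\ \ge\ \prod_iw_i\Big(1+\frac{c(\sigma_i)}\Lambda\Big)\ \ge\ W_T(\lambda)\Big(1+\frac{c(\sigma)}\Lambda\Big)\ \ge\ W_T(\lambda)+\frac{\eta\,c(\sigma)}\Lambda .$$

(2) We may assume $W_T(\lambda)>0$. A partial strategy attaining this value performs a first test, so its cost is at least 1. Using it at $2\lambda$ shows that $W_T(2\lambda)\ge1/(2\lambda)$. Part (1), applied at $2\lambda$ with $\eta=1/(2\lambda)$, gives
$$V_T\big(K(2\lambda)^{a+1}\big)\ge W_T(2\lambda)\ge W_T(\lambda).$$
□

At an or-node we visit the children in rounds of increasing effort.

**Lemma 17** *Let $T=\bigvee_{i=1}^mU_i$ and $0<\Lambda_1\le\dots\le\Lambda_J$. Put $P_0=1$, and $P_j=\prod_i(1-V_{U_i}(\Lambda_j))$ for $j\ge1$. There is a list $\sigma$ with*
$$1-s(\sigma)\le P_J,\qquad c(\sigma)\le\sum_{j=1}^J\Lambda_j\big(P_{j-1}-(1-s(\sigma))\big).$$

**Proof:** Let the list $\sigma_{ij}$ attain $v_{ij}=V_{U_i}(\Lambda_j)$, and put $s_{ij}=s(\sigma_{ij})\ge v_{ij}$. Let $\sigma_{i0}$ be empty and $v_{i0}=0$. Then
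$$c(\sigma_{ij})=\Lambda_j(s_{ij}-v_{ij})\le\Lambda_j(s_{ij}-v_{i,j-1}).$$
Round $j$ is the list $\sigma_{1j}\cdots\sigma_{mj}$, and $\sigma$ consists of rounds $1,\dots,J$ in order. For every $j\ge1$,
$$1-s(\sigma)\le\prod_i(1-s_{ij})\le P_j. \tag{1}$$

By Observation 3, the segment $\sigma_{ij}$ never costs more within $\sigma$ than it does alone. It costs nothing if some $\sigma_{lj}$ with $l<i$, or some $\sigma_{l,j-1}$ with $l>i$, proves its subtree. These events are independent of each other and of $U_i$. So the expected cost of round $j$ is at most
$$\Lambda_j\sum_i(s_{ij}-v_{i,j-1})\prod_{l<i}(1-s_{lj})\prod_{l>i}(1-v_{l,j-1}).$$
The sum telescopes to $P_{j-1}-\prod_i(1-s_{ij})$. Now apply (1). □

**Lemma 18** *Let $T=\bigvee_{i=1}^mU_i$, where each $U_i$ is $(K,a)$-linearizable and $a\ge2$. Then $T$ is $(2^{a+2}K,\,a)$-linearizable.*

**Proof:** Fix $\lambda\ge1$ and write $W=W_T$. Choose $\mu_0,\dots,\mu_J$ with $\mu_j=2\mu_{j-1}$, $\mu_J=2\lambda$ and $\mu_0\le1<\mu_1$. Apply Lemma 17 with $\Lambda_j=K\mu_j^a$, and put $s=s(\sigma)$.

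By the hypothesis and Lemma 15, $P_j\le1-W(\mu_j)$ for $j\ge1$. This also holds for $j=0$, since $W(\mu_0)=0$. Hence
$$s\ge W(2\lambda),\qquad c(\sigma)\le\sum_{j=1}^JK\mu_j^a\big(s-W(\mu_{j-1})\big). \tag{2}$$

Let $D=s-W(\lambda)$, and let $\xi$ attain $W(\lambda)$. Using $\xi$ at $2\lambda$ gives $D\ge W(2\lambda)-W(\lambda)\ge c(\xi)/(2\lambda)$. Using it at any $\nu\le\lambda$ then gives
$$s-W(\nu)\le D+c(\xi)\Big(\frac1\nu-\frac1\lambda\Big)\le\frac{2\lambda}\nu\,D .$$
Substitute $\nu=\mu_{j-1}$ in (2). Since $a\ge2$,
$$c(\sigma)\le4K\lambda D\sum_{j=1}^J\mu_j^{a-1}\le8K\lambda D\,(2\lambda)^{a-1}=2^{a+2}K\lambda^aD .$$
That is, $s-c(\sigma)/(2^{a+2}K\lambda^a)\ge W(\lambda)$. □

**Proof of Theorem 10:** We first show that $K_1=1$ works. Let $T$ be a tree covered by the case $f=1$. Let $Z$ be a new test with cost $\lambda$ and success probability $1-\epsilon$, and put $T'=T\lor Z$.

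One strategy for $T'$ begins with a partial strategy attaining $W_T(\lambda)$. If $T$ is not proved, it performs $Z$. If $Z$ fails, it finishes evaluating $T$. Thus
$$\mathrm{OPT}(T')\le\lambda(1-W_T(\lambda))+\epsilon|T|.$$

Since $T'$ has depth at most two, it has an optimal strategy that is linear (§1.2). Let $\sigma$ be the part of that list before $Z$. It runs exactly as it would on $T$, and $Z$ is performed whenever $\sigma$ does not prove $T$. Hence
$$\mathrm{OPT}(T')\ge c(\sigma)+\lambda(1-s(\sigma))\ge\lambda(1-V_T(\lambda)).$$
Letting $\epsilon\to0$ gives $V_T(\lambda)\ge W_T(\lambda)$.

Now let $f\ge2$. The children of an and-rooted tree of depth at most $2f-1$ are tests or or-rooted trees of depth at most $2f-2$. By induction and Lemma 16(2), such a tree is $(2^fK_{f-1},f)$-linearizable. The children of an or-rooted tree of depth at most $2f$ are tests or trees of the kind just treated. So Lemma 18 completes the induction with $K_f=2^{2f+2}K_{f-1}$. □

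&nbsp;

**Theorem 11** *For fixed $d\ge1$, $\Gamma_d(n)=\Theta((n/\log n)^{1-1/\lceil d/2\rceil})$.*

Two more lemmas connect the one-sided task with full evaluation.

**Lemma 19** *Let $T=\bigvee_{i=1}^mU_i$, $K\ge1$ and $a\ge3/2$. Suppose that*
$$\prod_i\big(1-V_{U_i}(K\mu^a)\big)\le2\big(1-W_T(\mu)\big)\quad\text{for all }\mu\ge1 .$$
*Then for each $\lambda\ge1$ there is a list $\sigma$ with*
$$c(\sigma)\le32K\lambda^{a-1}\mathrm{OPT}(T),\qquad 1-s(\sigma)\le4\max\{\Pr(-T),\ \mathrm{OPT}(T)/\lambda\}.$$

**Proof:** Put $C=\mathrm{OPT}(T)\ge1$ and $\lambda'=\min\{\lambda,\,C/\Pr(-T)\}\ge1$. An optimal strategy shows that $1-W_T(\mu)\le\Pr(-T)+C/\mu$. This is at most $2C/\mu$ for $\mu\le\lambda'$.

Choose $\mu_j=2\mu_{j-1}$ with $\mu_J=\lambda'$ and $\mu_0<1\le\mu_1$, and apply Lemma 17 with $\Lambda_j=K\mu_j^a$. Then $P_j\le4C/\mu_j$ for all $j\ge0$. So $1-s(\sigma)\le4C/\lambda'$, and
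$$c(\sigma)\le\sum_{j=1}^J\Lambda_jP_{j-1}\le8KC\sum_{j=1}^J\mu_j^{a-1}\le\frac{8KC\lambda^{a-1}}{1-2^{-1/2}}\le32KC\lambda^{a-1}.$$
□

**Lemma 20** *Let $T=\bigvee_{i=1}^mU_i$, and let $\sigma$ be a list with $1-s(\sigma)\le M\Pr(-T)$. Suppose that $\mathrm{LIN}(U_i)\le\gamma\,\mathrm{OPT}(U_i)$ for all $i$ in a set $I$. Appending a best linear strategy for each $U_i$ with $i\in I$ adds at most $M\gamma\,\mathrm{OPT}(T)$ to the expected cost.*

**Proof:** Let $s_j=s(\sigma|U_j)$. By Observation 3, the segment for $U_i$ costs at most $\mathrm{LIN}(U_i)\prod_{j\ne i}(1-s_j)$ in expectation. Since $1-s_i\ge\Pr(-U_i)$,
$$\prod_{j\ne i}(1-s_j)=\frac{1-s(\sigma)}{1-s_i}\le M\prod_{j\ne i}\Pr(-U_j).$$
Sum over $I$ and apply Observation 4. □

**Proof of Theorem 11:** For $d\le2$ we have $\Gamma_d(n)=1$ (§1.2). Let $d\ge3$, and put $f=\lceil d/2\rceil\ge2$ and $\beta=1-1/f\ge1/2$.

*Lower bound.* Take $h=f-1$, and let $k$ be the largest power of two with $|T_{h,k}|\le n$. Then $k=\Theta((n/\log n)^{1/f})$. By Theorem 7 the depth is $2f-1\le d$, and the ratio is at least $k^{f-1}/30=\Omega((n/\log n)^\beta)$.

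*Upper bound.* By induction on $d$, we may assume $\Gamma_{d-1}(n)=O((n/\log n)^\beta)$. Let $T$ have at most $n$ tests and depth at most $d$. Swapping "and" with "or" and complementing all tests preserves OPT and LIN. So we may write $T=\bigvee_iU_i$, where each $U_i$ is a test or an and-rooted tree of depth at most $d-1$. Put
$$C=\mathrm{OPT}(T),\qquad K=K_f,\qquad \delta=\frac1{4f^2},\qquad \Lambda=\frac{8n}{\delta\ln n}.$$
We may take $n$ large enough that $\Lambda\ge2n^{1-\delta}$.

Call $U_i$ *small* if $|U_i|\le n^{1-\delta}$, and *large* otherwise. There are fewer than $n^\delta$ large children. Let $S$ and $L$ be the disjunctions of the small and of the large children, where an empty disjunction is false.

We build a list in four stages, each of expected cost $O((n/\log n)^\beta)\,C$. The case distinctions below depend only on $T$, never on test outcomes, so the result is a single fixed list.

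*Stage 1: search the whole tree.* Each $U_i$ is $(K,f)$-linearizable by Theorem 10. By Lemma 15 we may therefore apply Lemma 19 with $a=f$ and $\lambda=\Lambda^{1/f}$. This gives a list $\sigma_1$ of cost at most $32K\Lambda^\beta C$.

If $1-s(\sigma_1)\le4\Pr(-T)$, then Lemma 20 completes $\sigma_1$ to a linear strategy at extra cost at most $4\Gamma_{d-1}(n)C$, and we are done. Otherwise Lemma 19 gives
$$1-s(\sigma_1)\le4C\Lambda^{-1/f}. \tag{3}$$

*Stage 2: finish the promising children.* Let $r_i$ be the probability that $U_i$ is true, given that $\sigma_1$ does not prove $U_i$. Then $1-s(\sigma_1|U_i)=\Pr(-U_i)/(1-r_i)$. Call $U_i$ *promising* if $|U_i|\le\Lambda r_i$, and renumber so that the promising children are $U_1,\dots,U_p$. Append all of their tests, child by child.

Given that $\sigma_1$ does not prove $T$, the children remain independent, and $U_i$ is true with probability $r_i$. The conditional expected cost of this stage is therefore at most
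$$\sum_{i\le p}|U_i|\prod_{j<i}(1-r_j)\le\Lambda\sum_{i\le p}r_i\prod_{j<i}(1-r_j)\le\Lambda .$$
By (3), its expected cost is at most $4\Lambda^\beta C$.

A promising child is now proved whenever it is true. Every other small child has $r_i<|U_i|/\Lambda\le1/2$, so that $1/(1-r_i)\le e^{2|U_i|/\Lambda}$. Hence
$$\Pr(\text{the list so far does not prove }S)\le e^{2n/\Lambda}\Pr(-S)=n^{\delta/4}\Pr(-S). \tag{4}$$

*Stage 3: search the large children.* If there are none, go to Stage 4. Otherwise we use the fact that they are few to lower the exponent. Put $a=f-\tfrac12$ and $\eta=1/(2n^\delta)$, and fix $\mu\ge1$.

By Theorem 10, each large child is a conjunction of $(K,f-1)$-linearizable trees. If $W_{U_i}(\mu)\ge\eta$, then Lemma 16(1) and monotonicity give $V_{U_i}(2n^\delta K\mu^a)\ge W_{U_i}(\mu)$. Over the remaining large children, the product of the factors $1-W_{U_i}(\mu)$ is at least $1-n^\delta\eta=1/2$. With Lemma 15 this yields
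$$\prod_{U_i\text{ large}}\big(1-V_{U_i}(2n^\delta K\mu^a)\big)\le2\prod_{U_i\text{ large}}\big(1-W_{U_i}(\mu)\big)\le2\big(1-W_L(\mu)\big).$$
Apply Lemma 19 to $L$, with constant $2n^\delta K$ and $\lambda=n^{1/a}$. Append the resulting list $\sigma_3$.

Its entries are performed only if the earlier entries do not prove $S$, and that event is independent of $L$. Observation 4 gives $\Pr(-S)\,\mathrm{OPT}(L)\le C$. So by (4) the added cost is at most
$$n^{\delta/4}\Pr(-S)\cdot64Kn^{\delta+1-1/a}\,\mathrm{OPT}(L)\le64K\,n^{1-1/a+5\delta/4}\,C .$$
The exponent is strictly below $\beta$, because $1/a-1/f=1/(f(2f-1))>2\delta$.

Suppose that $1-s(\sigma_3)\le4\,\mathrm{OPT}(L)\,n^{-1/a}$, where $s(\sigma_3)$ refers to $L$. Then the list so far fails to prove $T$ with probability at most $4n^{\delta/4-1/a}C$. Appending all tests adds at most $4n^{1-1/a+\delta/4}C$, and we are done. Otherwise Lemma 19 gives
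$$\Pr(\text{the list so far does not prove }L)\le4\Pr(-L). \tag{5}$$
Inequality (5) also holds when $L$ is empty.

*Stage 4: finish all children.* By (4) and (5), the list fails to prove $T$ with probability at most $4n^{\delta/4}\Pr(-T)$. Append best linear strategies for the small children. By Lemma 20, and since $\beta\ge1/2$, this costs at most
$$4n^{\delta/4}\,\Gamma_{d-1}(n^{1-\delta})\,C=O\big(n^{\delta/4+(1-\delta)\beta}\big)\,C=O\big(n^{\beta-\delta/4}\big)\,C .$$

The list now proves $S$ whenever $S$ is true. By (5), it fails to prove $T$ with probability at most $4\Pr(-T)$. Append best linear strategies for the large children. By Lemma 20 this costs at most $4\Gamma_{d-1}(n)C$.

The list now contains every test, and its expected cost is $O((n/\log n)^\beta)\,C$. □

&nbsp;

**Theorem 13** *For fixed $d\ge2$ and $\beta=1-1/\lfloor d/2\rfloor$, $\Gamma^{\rm fair}_d(n)$ is $\Omega((n/\log^2n)^\beta)$ and $O((n/\log n)^\beta)$. Also $\Gamma^{\rm fair}_\infty(n)=\Omega(n/\log^6n)$.*

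**Proof of Theorem 13:** Take a fair-coin tree of depth at most $d$. Contract every internal node whose children are all tests to one unit-cost test with the same success probability. The result has depth at most $d-1$, so Observation 12 gives $\Gamma^{\rm fair}_d(n)\le2\Gamma_{d-1}(n)$. Since $\lceil(d-1)/2\rceil=\lfloor d/2\rfloor$, Theorem 11 gives the upper bound.

For the lower bounds, start from $T_{h,k}$ and put $w=\lceil2\log N\rceil$. Replace each signal by a conjunction of $\log k$ coins, each pad by a conjunction of $w$ coins, and each check by a disjunction of $w$ coins. The new tree has depth at most $2h+2$ and at most $wN$ tests. By Theorem 7 and Observation 12, its ratio is at least $k^h/60$.

For $d\le3$ the claimed lower bound is trivial. For fixed $d\ge4$, take $h=\lfloor d/2\rfloor-1$, so that $wN=\Theta(k^{h+1}\log^2k)$, and choose the largest admissible $k$ with $wN\le n$. For unbounded depth, take $k=2$, so that $wN=\Theta(h^62^h)$, and choose the largest $h$ with $wN\le n$. □

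&nbsp;

**Theorem 14** *For $n\ge4$, $3\le d\le\infty$ and arbitrary costs, the worst ratio over trees with at most $n$ tests and depth at most $d$ lies between $n/12$ and $n$.*

**Proof of Theorem 14:** For the upper bound, list the tests by increasing cost. Fix all outcomes, and let $x$ be the largest cost of a test that an optimal strategy performs. The tests of cost at most $x$ decide the tree, so the list pays at most $nx$. The optimal strategy pays at least $x$.

For the lower bound, let $r=\lfloor(n+5)/3\rfloor\ge3$ and
$$T=B_2\lor\bigvee_{i=3}^r\big((X_i\lor Y_i)\land B_i\big).$$
This tree has depth three and $3r-5\le n$ tests. Their parameters are as follows.

- $X_i$ has cost $\epsilon$ and success probability $2/i$.
- $Y_i$ has cost $1/i$ and success probability $\epsilon$.
- $B_i$ has cost $1/i$ and success probability $1-\epsilon$.

Observation 6 gives $\rho(T)\ge1/(2+r\epsilon)$, and hence $\mathrm{LIN}(T)\ge(1-\epsilon)/(2+r\epsilon)$.

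Now consider the strategy that first performs every $X_i$. Let $I$ be the largest index of a success, with $I=2$ if there is none. The strategy performs $B_I$, and it continues with other tests only if $B_I$ fails. For $2\le j\le r$,
$$\Pr(I\le j)=\prod_{i=j+1}^r\Big(1-\frac2i\Big)=\frac{j(j-1)}{r(r-1)},\qquad\text{so}\qquad\Pr(I=j)=\frac{2(j-1)}{r(r-1)} .$$
It follows that $\mathbb E[1/I]\le2/r$, and so $\mathrm{OPT}(T)\le2/r+O(r\epsilon)$. Letting $\epsilon\to0$ shows that the supremum of the ratio is at least $r/4\ge n/12$. □
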